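\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\aref}{\alpha_{\mathrm{ref}}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\dd}{\mathsf d}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{The price of a correct standard error in CV-TMLE global tests with learned composite endpoints}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent global test learns the weights of a composite endpoint by cross-validated targeted maximum likelihood estimation (CV-TMLE). To keep the usual standard error valid, it shrinks the weights toward a fixed reference, which removes all adaptivity at the $n^{-1/2}$ scale. We ask whether any other way of learning the weights could keep both validity and adaptivity. We prove an information inequality for the covariance between folds that holds for every learner that is symmetric in its training observations, and use it to find the optimal trade-off in a Gaussian trial. Suppose the reported variance may be wrong by at most $\eta$ on the standardized scale. If this is required only under the null, the smallest benefit that can always be detected among $K$ independent endpoints is of order $\sqrt{\log(K/\eta)/n}$. If it is also required under alternatives, as for confidence intervals, the dependence on $\eta$ becomes $\eta^{-1/2}$, and the minimax regret relative to the oracle weights is of order $\sqrt{K/(\eta n)}$. This is the regret obtained by training on only a fraction $\eta$ of the data. For standardized, equally correlated endpoints, a standard error that is asymptotically correct under all local nulls limits the worst-case local power to one half, however large the benefit.
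\end{abstract}

\noindent\textbf{Keywords:} CV-TMLE; global null hypothesis; data-adaptive target parameters; covariance between folds; minimax lower bounds

\section{Introduction}

\subsection{Learned composite endpoints in rare disease trials}

A rare disease trial often measures several endpoints without knowing which will respond to treatment. A weighted composite pools their evidence, but the best weights depend on the unknown effects. Zhou et al.\ (2026) learn the weights on training folds, estimate the composite effect on validation folds, and report a Wald test with the usual influence-curve standard error.

\subsection{The cost of stabilization}

Under the null the learned weights do not converge, and the fold estimates are correlated. Zhou et al.\ remove this correlation by shrinking toward reference weights unless a training-fold $p$-value is much smaller than $1/\log n$. Their Proposition~3 shows that the local power then equals that of the fixed reference weights. They attribute this to the rate of shrinkage, and suggest studying other strategies, such as empirical Bayes.

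This raises a question about all such strategies at once. \emph{How much adaptivity must any learner give up for the cross-validated standard error to be correct?}

\subsection{Why existing arguments do not settle the question}

Central limit theorems for cross-validation give sufficient conditions, and counterexamples concern particular learners. The general problem has two further difficulties. First, the covariance between folds is the trace of the square of a matrix that need not be symmetric. It can be negative, so a learner might cancel one source of dependence with another. Second, a learner may be discontinuous or randomized, and may use any feature of its training data.

\subsection{Contribution and broader relevance}

Theorem~\ref{thm:info} limits such cancellation for every symmetric learner. Together with two simple constructions, it gives the rates in Table~\ref{tab:rates}. To our knowledge these are the first lower bounds, over all such learners, that link the accuracy of the cross-validated standard error to power or regret.

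\begin{table}[h]
\centering
\caption{Optimal orders, in units of $n^{-1/2}$, for a fixed number of folds. The dependence on $K$ is for independent endpoints. The dependence on $\eta$ holds for every nonsingular correlation matrix.}\label{tab:rates}
\begin{tabular}{lll}
\toprule
Variance correct to within $\eta$ & Criterion & Optimal order\\
\midrule
Under the null & Detection radius & $\sqrt{\log(K/\eta)}$\\
Everywhere & Detection radius ($K$ fixed) & $\eta^{-1/2}$\\
Everywhere & Regret against oracle weights & $\sqrt{K/\eta}$\\
\bottomrule
\end{tabular}
\end{table}

Section~2 discusses earlier work, Section~3 sets up the problem, and Section~4 describes the learners that attain these rates. Section~5 contains the theorems and proofs. Section~6 gives examples, and Section~7 discusses limitations.

\section{Related work}

\subsection{Conditions for valid cross-validated inference}

The theory of data-adaptive target parameters assumes that the learned influence curve converges (van der Laan and Luedtke 2015; Hubbard et al.\ 2016). Other central limit theorems assume algorithmic stability (Bayle et al.\ 2020; Austern and Zhou 2025; Lei 2025). The closest positive result is that of Zhang, Lee and Lei (2024). They obtain normality with softmax weights whose temperature is large relative to $n^{-1/2}$, and so also give up the $n^{-1/2}$ scale. Our results show that this scale is out of reach for other symmetric rules too.

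\subsection{Dependence between folds}

Kim and Ramdas (2024) exhibit a cross-fitted statistic with a non-normal limit. He and Yan (2026) derive limit laws for linear index learners. For least squares they write the excess variance as an expected squared matrix norm, which is the closest antecedent of our Lemma~\ref{lem:trace}. Fava (2026) estimates the correlation between folds under a locality condition. The preprint arXiv:2612.42377 bounds the failure of the usual standard error for the \emph{worst} learner, whereas we study the \emph{best} learner of given power. Nachum, Urbanke and Weinberger (2026) prove minimax lower bounds on the mean squared error of cross-validation in classification.

\subsection{Impossibility results and information inequalities}

Hirano and Porter (2012) rule out regular estimation of fixed nondifferentiable parameters. Our target is learned, and our conclusion is specific to cross-validation: the sequential scheme of Luedtke and van der Laan (2016) escapes it (Section~\ref{sec:examples}).

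Several of our tools are classical. Averaging over a smooth prior follows the van Trees method (Gill and Levit 1995). The integration by parts in Theorem~\ref{thm:info} is a version of the Bochner identity, and rests on the fact that $(\tr M)^2-\tr M^2$ is a null Lagrangian (Ball 1977). The logarithmic test function in Theorem~\ref{thm:power} is the device behind two-dimensional admissibility proofs (Brown 1971).

\section{Defining the statistical problem}

\subsection{Observed data and notation}

We observe $n=Vm$ independent copies of $O=(W,A,Y)$, with $Y\in\mathbb R^K$ and $K\ge2$. They are divided into $V\ge2$ folds $\mathcal V_1,\dots,\mathcal V_V$ of size $m\ge4$.

\begin{assumption}[Gaussian trial]\label{as:model}
The treatment $A$ is Bernoulli$(1/2)$ and independent of the covariates $W$, whose law is fixed. Given $(A,W)$, $Y\sim N\{(A-\frac12)\psi,\Sigma/4\}$, where $\Sigma$ is a known nonsingular correlation matrix.
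\end{assumption}

The vector $\psi$ contains the average treatment effects. The variable $D=2(2A-1)Y$ is $N(\psi,\Sigma)$ and independent of $(A,W)$, and $D-\psi$ is the efficient influence curve. We index the model by $\mu=\sqrt n\,\psi$, so the global null is $\mu\le0$ coordinatewise. Lower bounds in this model apply to any larger model containing it. Write
\[
\|\alpha\|_\Sigma^2=\alpha^\top\Sigma\alpha,\qquad \|\mu\|_*^2=\mu^\top\Sigma^{-1}\mu,\qquad \epsilon_n=\sqrt{(\log n)/n},
\]
and let $\mu_+$ be the coordinatewise positive part of $\mu$.

\subsection{Learners and the cross-validated estimator}

The weights lie in a set $\cA$. This is either the simplex $\Delta^{K-1}$, as in Zhou et al., or the set $\cU=\{\alpha\ge0:\|\alpha\|_\Sigma=1\}$, which amounts to studentizing each fold separately. Both sets contain the coordinate vectors $e_k$ and satisfy $\|\alpha\|_\Sigma\le1$.

\begin{assumption}[Symmetric learner]\label{as:learner}
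The weights $\alpha_v\in\cA$ for fold $v$ are a measurable function of the unordered observations outside $\mathcal V_v$, a common random seed, and a private seed. The function is the same for all folds. The seeds are independent of each other and of the data, and the private seeds are identically distributed.
\end{assumption}

The function may depend on $n$ and $\Sigma$. Both assumptions are in force throughout.

With working model $(A-\frac12)b$ and a linear fluctuation, the CV-TMLE $\hat\psi$ is the average over folds of the validation means of $\alpha_v^\top D$. Its target is $\bar\psi=V^{-1}\sum_v\alpha_v^\top\psi$. Put $G_v=m^{-1/2}\sum_{i\in\mathcal V_v}(D_i-\psi)$ and $\xi_v=\alpha_v^\top G_v$. The scaled error and its reported variance are
\[
U=\sqrt n(\hat\psi-\bar\psi)=V^{-1/2}\sum_v\xi_v,\qquad
\hat\sigma^2=V^{-1}\sum_v\|\alpha_v\|_\Sigma^2 .
\]
Since $\alpha_v$ is independent of $G_v$, we have $E_\mu U=0$, $E_\mu|U|\le\sqrt V$ and $E_\mu U^4\le3V^2$. The test rejects when $\sqrt n\,\hat\psi>z_{1-\gamma}\hat\sigma$, with $\gamma<1/2$. Our lower bounds on power use only that rejection requires $\hat\psi>0$.

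\subsection{Calibration of the standard error}

The \emph{variance deficit} is
\begin{equation}\label{eq:deficit}
\delta_n(\mu)=E_\mu U^2-E_\mu\hat\sigma^2=(V-1)E_\mu(\xi_1\xi_2),
\end{equation}
so $|\delta_n|\le V-1$. Let $0<\eta\le1/2$. A learner is \emph{null $\eta$-calibrated} if $|\delta_n(\mu)|\le\eta$ for all $\mu\le0$. It is \emph{uniformly $\eta$-calibrated} if this holds for all $\mu$.

Calibration is a weak requirement. Suppose that $U$ converges in law to $N(0,\sigma^2)$ and $\hat\sigma\to\sigma$ in probability, as in the usual CV-TMLE theory. Then $\delta_n\to0$ by uniform integrability. When $\cA=\cU$ we have $\hat\sigma=1$, and calibration follows from normality alone. Indeed $P_\mu(|U|>t)\le2e^{-t^2/(2V)}$, so a Kolmogorov distance $\kappa$ between $U$ and $N(0,1)$ implies that $|\delta_n|$ is at most a constant times $V\kappa\log(2/\kappa)$.

\subsection{Detection radius and regret}

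Fix a target power $\beta<1$. The test has \emph{detection radius} $r\ge1$ if its power is at least $\beta$ whenever $\max_k\mu_k\ge r$. For comparison, the Bonferroni test has detection radius of order $\sqrt{\log K}$.

For $\cA=\cU$, the \emph{regret}
\[
R_n(\mu)=\max_{\alpha\in\cU}\alpha^\top\mu-E_\mu(\alpha_1^\top\mu)
\]
is the expected loss of noncentrality relative to the oracle weights of Zhou et al.

Below, $c$ and $C$ are positive constants depending only on $V,\gamma,\beta$ and $\Sigma$. \emph{When $\Sigma=I$ they do not depend on $K$.} The constant $C_*$ may depend on $K$ as well. No constant depends on $n$, $\eta$ or the learner.

\section{Learners attaining the optimal rates}\label{sec:learners}

Let $\hat\mu_v$ be $\sqrt n$ times the training mean of $D$, so that
\[
\hat\mu_v=\mu+\frac{\sqrt V}{V-1}\sum_{v'\ne v}G_{v'}\sim N\Bigl(\mu,\frac V{V-1}\Sigma\Bigr).
\]

\subsection{Screening}

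Fix $\aref\in\cA$ and $\lambda=2\sqrt{\log(4VK/\eta)}$. If $\max_k\hat\mu_{v,k}\le\lambda$, set $\alpha_v=\aref$. Otherwise put all weight on the endpoint with the largest training estimate. This is a hard-threshold version of the stabilization of Zhou et al., with a Bonferroni $p$-value.

\subsection{Perturbation}

Let $\tilde\mu_v=\hat\mu_v+\sqrt{2/\eta}\,\Sigma^{1/2}N_v$, where the $N_v$ are independent standard normal vectors. Choose $\alpha_v$ to maximize $\alpha^\top\tilde\mu_v$ over a set $\mathcal B$, which is either $\{e_1,\dots,e_K\}$ or $\cU$. The vector $\tilde\mu_v$ is as accurate as an estimate from between $\eta n/3$ and $\eta n/2$ subjects. Adding noise before selection is a standard device (Tian and Taylor 2018). What is new here is that no symmetric learner improves on its rate.

\section{Theoretical properties}

\subsection{An information inequality for the covariance between folds}

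Let $\cS$ consist of folds $3,\dots,V$ and the common seed. For a fixed vector $\alpha^\circ$ with $\|\alpha^\circ\|_\Sigma\le1$, define
\[
F(\cS,\mu)=\Sigma\{E_\mu(\alpha_1\mid\cS)-\alpha^\circ\}.
\]
Only fold 2 and a private seed are integrated out. Hence $F$ is smooth in $\mu$, and each of its derivatives is bounded uniformly in $n$, $\cS$ and $\mu$. Let $\dd_j=(V-1)\,\partial/\partial\mu_j$, taken with $\cS$ held fixed, and let $M$ be the matrix with entries $M_{kj}=\dd_jF_k$.

\begin{lemma}[The deficit is a trace]\label{lem:trace}
$\delta_n(\mu)=\frac V{V-1}E_\mu\tr(M^2)$.
\end{lemma}

\begin{proof}
Given $\cS$, the pairs $(\alpha_1,G_2)$ and $(\alpha_2,G_1)$ are independent and identically distributed. Thus $E_\mu(\xi_1\xi_2\mid\cS)=\tr(J^2)$, where $J=E_\mu(\alpha_1G_2^\top\mid\cS)$. The score of fold 2 for $\mu$ is $V^{-1/2}\Sigma^{-1}G_2$, so $M=(V-1)V^{-1/2}\Sigma J\Sigma^{-1}$. Now use \eqref{eq:deficit}.
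\end{proof}

The next lemma is where symmetry within the training sample enters. It is proved in Appendix~\ref{app:product}.

\begin{lemma}[Product rule]\label{lem:product}
Let each of $f$ and $h$ be the constant $1$, an entry of $F$, or an entry of $M$. For all $\mu$ and $j$,
\[
\Bigl|\frac{\partial}{\partial\mu_j}E_\mu(fh)-E_\mu(h\,\dd_jf+f\,\dd_jh)\Bigr|\le C_*\epsilon_n .
\]
\end{lemma}

\begin{theorem}[Information inequality]\label{thm:info}
Let $\zeta$ be a Schwartz function on $\mathbb R^K$, and put $H_\zeta=2(\nabla\zeta\nabla\zeta^\top-\zeta\nabla^2\zeta)$. Let $g$ be smooth, with $g$ and $\nabla g$ of polynomial growth. Then, with all integrals over $\mu$,
\begin{align}
\frac{V-1}V\int\zeta^2\delta_n\;\ge\;&\int\zeta^2\,(2\nabla g^\top E_\mu F-g^2)-\int E_\mu(F^\top H_\zeta F)\notag\\
&-C_*\epsilon_n\int\bigl\{\zeta^2(1+|g|)+|\nabla(\zeta^2)|\bigr\}.\label{eq:info}
\end{align}
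\end{theorem}

\begin{proof}
Put $p=\zeta^2$ and $q=\tr M$. Write $\approx$ for equality up to an error of the size of the last term in \eqref{eq:info}. By Lemma~\ref{lem:product}, for $\varphi\in\{p,\partial_kp,pg\}$,
\begin{equation}\label{eq:ibp}
\int\varphi\,E_\mu(h\,\dd_jf+f\,\dd_jh)\approx-\int\partial_j\varphi\,E_\mu(fh).
\end{equation}

\emph{Step 1: Completing a square.} Apply \eqref{eq:ibp} with $(\varphi,f,h)$ equal to $(p,F_k,M_{jk})$, $(p,F_j,M_{kk})$ and $(\partial_kp,F_j,F_k)$ in turn, and sum over $j$ and $k$. Since the operators $\dd_j$ commute, this gives
\begin{align*}
\int p\,E_\mu(\tr M^2+F^\top\dd q)&\approx-\int E_\mu(\nabla p^\top MF),\\
\int p\,E_\mu(q^2+F^\top\dd q)&\approx-\int E_\mu(q\,F^\top\nabla p),\\
\int E_\mu(q\,F^\top\nabla p+\nabla p^\top MF)&\approx-\int E_\mu(F^\top\nabla^2p\,F).
\end{align*}
Subtract the second line from the first, and use the third to eliminate $\nabla p^\top MF$. With $X=\zeta q+2F^\top\nabla\zeta$, we obtain
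\[
\int p\,E_\mu\tr M^2\approx\int E_\mu(pq^2+2qF^\top\nabla p+F^\top\nabla^2p\,F)
=\int E_\mu(X^2-F^\top H_\zeta F).
\]

\emph{Step 2: Testing against $g$.} Apply \eqref{eq:ibp} to $(pg,F_j,1)$ and sum over $j$. This gives $\int\zeta g\,E_\mu X\approx-\int p\,\nabla g^\top E_\mu F$. The result follows from $X^2\ge-2\zeta gX-\zeta^2g^2$ and Lemma~\ref{lem:trace}.
\end{proof}

\subsection{Calibration under the null constrains the alternatives}

\begin{lemma}[Continuation]\label{lem:cont}
There is an absolute constant $\vartheta\in(0,1)$ such that every null $\eta$-calibrated learner satisfies
\[
|\delta_n(\mu)|\le V\eta^\vartheta\exp(4\|\mu_+\|_*^2)\qquad\text{for all }\mu .
\]
Moreover, if a sequence of learners has $\delta_n(\mu)\to0$ for each $\mu\le0$, then $\delta_n(\mu)\to0$ for every $\mu$.
\end{lemma}

\begin{proof}
We may assume $t=\|\mu_+\|_*>0$. Put $d=\mu_+/t$. As a Gaussian integral, $z\mapsto\delta_n(\mu+zd)$ extends to an entire function. Adding $iyd$ to a real parameter multiplies the likelihood by a factor of modulus $e^{y^2/2}$. It also replaces $\xi_v$ by $\xi_v-iy\,\alpha_v^\top d/\sqrt V$, where $|\alpha_v^\top d|\le1$. By \eqref{eq:deficit} and the Cauchy--Schwarz inequality,
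\[
|\delta_n\{\mu+(x+iy)d\}|\le(V-1)(1+y^2/V)e^{y^2/2}\le Ve^{y^2}.
\]
For real $z\le-t$, the point $\mu+zd$ is in the null. Apply the two-constant theorem (Ransford 1995, Section~4.3) to the disc $|z|<2t$ slit along $(-2t,-t]$. It bounds $|\delta_n(\mu)|$ by $\eta^\vartheta(Ve^{4t^2})^{1-\vartheta}$, where $\vartheta$ is the harmonic measure of the slit seen from $0$. By scaling, $\vartheta$ does not depend on $t$. The last claim follows from Vitali's convergence theorem.
\end{proof}

\subsection{Lower bounds on the detection radius}

Define
\[
u=\max_{\alpha\in\cA}\{(\Sigma\alpha)_1+(\Sigma\alpha)_2\},\qquad
l=\min_{\alpha\in\cA}\min_{k=1,2}(\Sigma\alpha)_k,\qquad
\beta_0=\frac{u-2l}{2-2l}.
\]
We have $l\le\Sigma_{12}<1$ and $1+l\le u\le\|e_1+e_2\|_\Sigma<2$, so $1/2\le\beta_0<1$. For simplex weights and equally correlated endpoints, $\beta_0=1/2$. For $\cA=\cU$ and $\Sigma=I$, $\beta_0=1/\sqrt2$.

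\begin{theorem}[The price in power]\label{thm:power}
Let $\beta\in(\beta_0,1)$, and suppose the test has detection radius $r$. Then some $\mu$ with $\|\mu_+\|_*\le Cr$ satisfies
\begin{equation}\label{eq:power}
\delta_n(\mu)\ge c/r^2-C_*\epsilon_n .
\end{equation}
Consequently, for $\eta\ge C_*\epsilon_n$:
\begin{enumerate}
\item[(a)] if $\delta_n(\mu)\le\eta$ for all $\mu$, then $r\ge c\,\eta^{-1/2}$;
\item[(b)] if the learner is null $\eta$-calibrated, then $r\ge c\sqrt{\log(1/\eta)}$, and $r\ge c\sqrt{\log(K/\eta)}$ when $\Sigma=I$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\alpha^\circ=0$ and put $f(\mu)=E_\mu F=\Sigma E_\mu\alpha_1$. Then $|F_k|\le1$ for all $k$, and $f_1+f_2\le u$. Let $b=2\beta+2(1-\beta)l-u>0$.

\emph{Step 1: Power forces the weights toward a vertex.} Choose $L_0>2$ so that $2(2+\sqrt V)/(L_0-2)\le b/4$. Suppose that $\mu_1\in[r,2r]$ and that all other coordinates are at most $-L_0r$. Let $t_v=\sum_{k\ge2}\alpha_{v,k}$, and let $\bar t$ be its average over folds.

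For either choice of $\cA$ we have $|\alpha_{v,1}-1|\le t_v$. For $\cU$ this is the triangle inequality for $\|\cdot\|_\Sigma$. Hence
\[
\alpha_v^\top\mu\le2r-(L_0-2)rt_v,\qquad(\Sigma\alpha_v)_1\ge1-2t_v .
\]
Rejection requires $V^{-1}\sum_v\alpha_v^\top\mu+U>0$. Since $r\ge1$, it therefore implies $\bar t\le(2+|U|)/(L_0-2)$. When the test does not reject, we use $(\Sigma\alpha_v)_1\ge l$. Averaging over folds and taking expectations gives
\begin{equation}\label{eq:flux}
f_1(\mu)\ge\beta+(1-\beta)l-b/4=u/2+b/4 .
\end{equation}
The same holds with endpoints 1 and 2 interchanged.

\emph{Step 2: A logarithmic test function.} Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $L\ge1$ and $x\in\mathbb R^2$, put $s=-x_1-x_2$ and
\[
\omega(s)=\frac{\chi(s/L)}{s+5},\qquad g_0(x)=-\chi(x_1)\chi(x_2)\omega(s).
\]
On the support of $\chi(x_1)\chi(x_2)$ we have $s\ge-4$, $0\le\omega\le1$ and $\omega'\le0$. Extended by zero, $g_0$ is smooth and supported in $[-4L,4L]^2$. Also
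\[
\int g_0^2\le\int_{-4}^{2L}\frac{s+4}{(s+5)^2}\,ds\le\log(2L+5),\qquad
\partial_1g_0=|\chi'(x_1)|\chi(x_2)\omega-\chi(x_1)\chi(x_2)|\omega'| .
\]
Since $\int\partial_1g_0=0$, the two terms of $\partial_1g_0$ have the same integral $I_L$. The first term shows that
\[
I_L\ge\int_1^L\frac{ds}{s+5}\ge\log(L/6).
\]

Set $(\mu_1,\mu_2)=rx$ and fix $\mu_3,\dots,\mu_K\le-L_0r$. Inequality \eqref{eq:flux} holds on the support of $|\chi'(x_1)|\chi(x_2)\omega$, except where $x_2>-L_0$. That exceptional part has mass at most $L_0+2$. Treat $\partial_2g_0$ in the same way, and use $f_1+f_2\le u$ on the negative terms. This gives
\begin{equation}\label{eq:log}
\int(f_1\partial_1g_0+f_2\partial_2g_0)\,dx\ge2(u/2+b/4)I_L-uI_L-C\ge\frac b2\log L-C,
\end{equation}
with constants free of $L$.

\emph{Step 3: The prior.} Fix a smooth $\zeta_0$ on $\mathbb R^2$ that equals $1$ on $[-4,4]^2$ and is supported in $[-5,5]^2$. Take
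\[
\zeta(\mu)=\zeta_0\Bigl(\frac{\mu_1}{Lr},\frac{\mu_2}{Lr}\Bigr)\zeta_1(\mu_3,\dots,\mu_K),\qquad
g(\mu)=\frac b{2r}\,g_0\Bigl(\frac{\mu_1}r,\frac{\mu_2}r\Bigr).
\]
Here $\zeta_1$ is smooth, has compact support in $(-\infty,-L_0r)^{K-2}$, and satisfies $\int\zeta_1^2=1$. When $K=2$ it is omitted.

The entries of $H_\zeta$ that mix the two groups of coordinates vanish. The $L^1$ norm of its upper $2\times2$ block does not depend on $L$ or $r$, by scale invariance in two dimensions. By dilating $\zeta_1$ and renormalizing it, we make both $\int|\nabla(\zeta_1^2)|$ and the sum of the $L^1$ norms of the remaining entries at most $1$. Hence $\int E_\mu(F^\top H_\zeta F)$ is bounded by an absolute constant.

By \eqref{eq:log} and the bound on $\int g_0^2$, the first two terms on the right of \eqref{eq:info} total at least $(b^2/4)\log L-C$. Fix $L$ so that this is at least $1$. Then
\begin{equation}\label{eq:avg}
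\frac{V-1}V\int\zeta^2\delta_n\ge1-C_*\epsilon_nr^2,\qquad\int\zeta^2=L^2r^2\int\zeta_0^2 .
\end{equation}
On the support of $\zeta$, only $\mu_1$ and $\mu_2$ can be positive, and both are at most $5Lr$. This proves \eqref{eq:power} and (a).

\emph{Step 4: Calibration under the null.} Let $c$ be as in \eqref{eq:power}. If $c/r^2\le2\eta$, then $r^2\ge(c/2)\log(1/\eta)$. Otherwise \eqref{eq:power} and Lemma~\ref{lem:cont} give
\[
c/(2r^2)\le V\eta^\vartheta e^{Cr^2}.
\]
Taking logarithms and using $r\ge1$ proves the first claim in (b).

Now let $\Sigma=I$. Put $\mu^0=-L_0r(1,\dots,1)^\top$ and $\mu^k=\mu^0+(L_0+1)re_k$. Step~1 applies to every endpoint, so $E_{\mu^k}\alpha_{1,k}\ge1/2$. A change of measure and the Cauchy--Schwarz inequality give
\[
\tfrac14\le e^{(L_0+1)^2r^2}E_{\mu^0}\alpha_{1,k}^2 .
\]
Sum over $k$ and use $|\alpha_1|\le1$ to get $K\le4e^{(L_0+1)^2r^2}$. Hence also $r^2\ge c\log K$.
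\end{proof}

\subsection{Lower bounds on regret}

Theorem~\ref{thm:power} uses alternatives in which one endpoint improves while others worsen. The next result shows that a price is paid even when every endpoint improves. It also gives the dependence on $K$.

\begin{theorem}[The price in regret]\label{thm:regret}
Let $\cA=\cU$ and $R\ge1$.
\begin{enumerate}
\item[(a)] If $R_n(\mu)\le R$ whenever all $\mu_k>0$, then $\sup_\mu\delta_n(\mu)\ge c/R^2-C_*\epsilon_n$.
\item[(b)] If $\Sigma=I$ and $R_n(\mu)\le R$ whenever some $\mu_k>0$, then $\sup_\mu\delta_n(\mu)\ge cK/R^2-C_*\epsilon_n$.
\end{enumerate}
In case (b), a uniformly $\eta$-calibrated learner with $\eta\ge C_*\epsilon_n$ therefore has $R\ge c\sqrt{K/\eta}$.
\end{theorem}

\begin{proof}
Put $x=\Sigma^{-1/2}\mu$ and $a=\Sigma^{1/2}\alpha_1$. Then $a$ is a unit vector in the cone $\mathcal C=\Sigma^{1/2}[0,\infty)^K$, and $\alpha_1^\top\mu=a^\top x$. Let $\Pi$ be the Euclidean projection onto $\mathcal C$. When $\Pi x\ne0$, the oracle is $a_0=\Pi x/|\Pi x|$. Since $a^\top x\le a^\top\Pi x$,
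\begin{equation}\label{eq:curv}
R_n(\mu)\ge\tfrac12|\Pi x|\,E_\mu|a-a_0|^2 .
\end{equation}

\emph{Step 1: The prior.} We first choose a unit vector $e\in\mathcal C$ and a radius $\varrho\le1/2$.

In case (a), there is a vector $\alpha$ such that $\alpha$ and $\Sigma\alpha$ both have strictly positive entries. To see this, perturb the minimizer of $\|\alpha\|_\Sigma$ over the simplex, whose optimality condition is $(\Sigma\alpha)_k\ge\|\alpha\|_\Sigma^2$ for all $k$. Let $e=\Sigma^{1/2}\alpha/\|\alpha\|_\Sigma$. Choose $\varrho$ so that, whenever $|w|\le\varrho$, the point $e+w$ lies in $\mathcal C$ and $\Sigma^{1/2}(e+w)$ has positive entries. In case (b), take $e=K^{-1/2}(1,\dots,1)^\top$ and $\varrho=1/2$.

For a small constant $s\in(0,1)$ chosen below, let $\zeta^2$ be the density of $\mu$ when
\[
x=\rho(e+w),\qquad w=sZ/\sqrt K,\qquad Z\sim N(0,I),\qquad\rho=R/s^4 .
\]
Put $\tau=\rho s/\sqrt K$ and $P=I-ee^\top$. Let $\|\cdot\|_2$ denote the $L^2$ norm over the prior and the data. Then
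\[
H_\zeta=\zeta^2\tau^{-2}\Sigma^{-1},\qquad\|Pw\|_2^2=s^2(K-1)/K,\qquad E|w|^4\le2s^4 .
\]

\emph{Step 2: Small regret makes the weights nearly linear.} Put $\Xi=a-e-Pw$. We show that $\|\Xi\|_2\le Cs^2$. Write $\Pi(e+w)=e+w'$. Projection is a contraction, so $|w'|\le|w|$.

On the event $|w|\le\varrho$, the regret hypothesis applies and $|\Pi x|\ge\rho/2$. Thus \eqref{eq:curv} gives $E_\mu|a-a_0|^2\le4s^4$. On the same event, Taylor expansion of $y\mapsto y/|y|$ at $e$ gives $|a_0-e-Pw'|\le C|w|^2$. In case (a), $w'=w$ on this event. In case (b),
\[
|w'-w|^2=\sum_k\min(K^{-1/2}+w_k,0)^2\le K\sum_kw_k^4,
\]
and the right side has mean $3s^4$.

On the event $|w|>\varrho$, we have $|\Xi|\le2+|w|\le C|w|^2$. These bounds together give $\|\Xi\|_2\le Cs^2$. Fix $s$ so small that $\|\Xi\|_2\le\|Pw\|_2/4$. In case (b), $s$ is an absolute constant.

\emph{Step 3: Applying the information inequality.} Use Theorem~\ref{thm:info} with
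\[
\alpha^\circ=\Sigma^{-1/2}e,\qquad g=\frac s{\tau\sqrt K}\{|PZ|^2-(K-1)\}.
\]
Then $\nabla g^\top F=2\tau^{-2}(Pw)^\top E_\mu(a-e\mid\cS)$ and $\int\zeta^2g^2=2\tau^{-2}\|Pw\|_2^2$. By Jensen's inequality, $\int E_\mu(F^\top H_\zeta F)\le\tau^{-2}\|a-e\|_2^2$. The error term is at most $C_*\epsilon_n$, because $\tau\ge K^{-1/2}$. Therefore
\begin{align*}
\frac{V-1}V\int\zeta^2\delta_n+C_*\epsilon_n
&\ge\tau^{-2}\bigl[4E\{(Pw)^\top(a-e)\}-2\|Pw\|_2^2-\|a-e\|_2^2\bigr]\\
&=\tau^{-2}\bigl[2\|Pw\|_2^2-\|\Xi-Pw\|_2^2\bigr]\\
&\ge\frac7{16}\,\tau^{-2}\|Pw\|_2^2\ \ge\ \frac{7s^8K}{32R^2}.\qedhere
\end{align*}
\end{proof}

\begin{corollary}[No shrinkage strategy avoids the loss]\label{cor:none}
Fix $K$, $V$ and $\Sigma$. Suppose a sequence of learners satisfies $\delta_n(\mu)\to0$ for each fixed $\mu\le0$. Then, for every $r$,
\[
\inf_{\mu:\,\max_k\mu_k\ge r}\ \liminf_{n\to\infty}P_\mu(\mathrm{reject})\le\beta_0 .
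\]
If $\cA=\cU$, then $\limsup_nR_n(\mu)$ is unbounded over the positive orthant.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:cont} and dominated convergence, $\int\zeta^2\delta_n\to0$ for each prior used above. These priors do not depend on $n$.

Suppose the first claim fails for some $r$, which we may take to be at least $1$. Then, for some $\beta>\beta_0$, inequality \eqref{eq:flux} holds for the pointwise lower limits of $f_1$ and $f_2$. By Fatou's lemma, \eqref{eq:avg} becomes $\liminf_n\int\zeta^2\delta_n\ge1$, a contradiction.

If the second claim fails, apply the reverse Fatou lemma to the bounded function $E_\mu|a-a_0|^2$ in Step~2 of Theorem~\ref{thm:regret}(a). Step~3 then gives $\liminf_n\int\zeta^2\delta_n>0$, again a contradiction.
\end{proof}

\subsection{Matching upper bounds}

We use one standard inequality. If $\hat\alpha$ maximizes $\alpha^\top(\mu+Z')$ over $\mathcal B$, where $Z'\sim N(0,t^2\Sigma)$, then
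\begin{equation}\label{eq:width}
\max_{\alpha\in\mathcal B}\alpha^\top\mu-E\hat\alpha^\top\mu\le E\max_{\alpha\in\mathcal B}\alpha^\top Z'\le
\begin{cases}t\sqrt{2\log K},&\mathcal B=\{e_1,\dots,e_K\},\\ t\sqrt K,&\mathcal B=\cU.\end{cases}
\end{equation}

\begin{proposition}[Screening]\label{prop:screen}
The screened learner is null $\eta$-calibrated and has detection radius $C\sqrt{\log(K/\eta)}$. Under every $\mu\le0$, the Kolmogorov distance between $U/\hat\sigma$ and $N(0,1)$ is at most $\eta/4$.
\end{proposition}

\begin{proof}
\emph{Step 1: Calibration.} Put $\xi_v'=(\alpha_v-\aref)^\top G_v$. Conditioning on everything outside one fold shows that $E_\mu\xi_1\xi_2=E_\mu\xi_1'\xi_2'$. Hence, for any learner,
\begin{equation}\label{eq:rare}
|\delta_n(\mu)|\le4(V-1)P_\mu(\alpha_1\ne\aref).
\end{equation}
For the screened learner and $\mu\le0$, this probability is at most $Ke^{-\lambda^2/4}=\eta/(4V)$. Outside an event of probability at most $\eta/4$, all folds use $\aref$, and $U/\hat\sigma$ then coincides with a standard normal variable.

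\emph{Step 2: Power.} Let $\max_k\mu_k\ge r>\lambda$. The probability that some fold fails the screen is at most $V\{1-\Phi((r-\lambda)/\sqrt2)\}$. Otherwise every fold uses its best training endpoint. By \eqref{eq:width} and Markov's inequality, the test with those weights fails to reject with probability at most $(2\sqrt{\log K}+\sqrt V)/(r-z_{1-\gamma})$, provided $r>z_{1-\gamma}$. Taking $r=C\lambda$ makes the sum of the two bounds at most $1-\beta$.
\end{proof}

\begin{proposition}[Perturbation]\label{prop:perturb}
The perturbed learner is uniformly $\eta$-calibrated. For every $\mu$, the Kolmogorov distance between $U$ and $N(0,1)$ is at most an absolute constant times $V\eta$. With $\mathcal B=\cU$, its regret is at most $\sqrt{3K/\eta}$. With $\mathcal B=\{e_1,\dots,e_K\}$, it has detection radius $C\sqrt{(\log K)/\eta}$.
\end{proposition}

\begin{proof}
\emph{Step 1: Calibration.} Put $a=\Sigma^{1/2}\alpha_1$. Gaussian integration by parts in $N_1$ gives
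\[
\Sigma^{-1/2}M\Sigma^{1/2}=\sqrt{\eta/2}\,E_\mu(aN_1^\top\mid\cS).
\]
By Bessel's inequality, this matrix has squared Frobenius norm at most $\eta/2$. Lemma~\ref{lem:trace} gives $|\delta_n|\le\eta$.

\emph{Step 2: Normality.} We may assume $V\eta\le1$. Given $\tilde\mu_1,\dots,\tilde\mu_V$, the weights are fixed and $U$ is normal, with mean $B$ and variance $S$, say. The linear map from $(G_v)$ to $(\hat\mu_v-\mu)$ has norm $\sqrt V$. The Gaussian conditioning formula therefore gives $1-V\eta/2\le S\le1$. Moreover $EB=0$ and $EB^2=1+\delta_n-ES\le V\eta$. Uniformly in $t$, Taylor expansion gives
\[
E\Phi\{(t-B)/\sqrt S\}=E\Phi(t-B)+O(V\eta)=\Phi(t)+O(V\eta).
\]

\emph{Step 3: Regret and power.} Apply \eqref{eq:width} with $t^2=V/(V-1)+2/\eta\le3/\eta$. For power, use Markov's inequality as in Proposition~\ref{prop:screen}.
\end{proof}

\section{Analytical examples}\label{sec:examples}

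We give exact calculations in place of simulations.

\subsection{The stabilized CV-TMLE}

The weights of Zhou et al.\ differ from $\aref$ only when the training $p$-value is below $1/\tilde C$, where $\tilde C$ is proportional to $\log n$. In our model this has probability at most $1/\tilde C$ under the null. By \eqref{eq:rare}, their learner is null $\eta$-calibrated with $\eta$ of order $1/\log n$.

Theorem~\ref{thm:power}(b) shows that every learner this well calibrated needs effects of order $\sqrt{\log\log n/n}$. For fixed $K$, this is the scale at which their weights begin to move, and screening attains it. By \eqref{eq:power}, however, any learner attaining it has a deficit of order at least $1/\log\log n$ under some alternative.

\subsection{Two endpoints}

Let $K=2$ and $\cA=\Delta^1$, and let $\pi(\mu)$ be the mean weight on the first endpoint. Here $M$ has rank at most one, so $\tr M^2=(\tr M)^2$. By symmetry of the training observations, $E_\mu\dd_jF=\partial_jE_\mu F$ exactly. Lemma~\ref{lem:trace} and Jensen's inequality give
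\[
\delta_n(\mu)\ge\frac V{V-1}(1-\Sigma_{12})^2(\partial_1\pi-\partial_2\pi)^2 .
\]
Thus, if the deficit vanishes in the limit, the limiting mean weight cannot depend on which endpoint is better. The bound $\beta_0=1/2$ in Corollary~\ref{cor:none} is sharp here. Choosing one endpoint by a single coin toss has $\delta_n=0$ and worst-case power tending to $1/2$ as $r\to\infty$.

Scenario S2 of Zhou et al.\ corresponds to $V=10$, $\Sigma=I$ and $\mu=(\sqrt{12.5},0)$, and they report a mean weight of $0.887$. Consider any learner in our model that matches this value and treats the two endpoints symmetrically. Somewhere between that point and its mirror image, it has $\delta_n\ge\frac{10}9(0.774)^2/12.5>0.05$.

\subsection{Sequential evaluation}

Following Luedtke and van der Laan (2016), suppose that subject $i$ is evaluated with the empirical oracle weights in $\cU$ learned from subjects $1,\dots,i-1$. The scaled error is then exactly $N(0,1)$. By \eqref{eq:width}, the average regret at each fixed $\mu$ is at most
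\[
\frac1n\sum_{i=1}^{n-1}\sqrt{Kn/i}+o(1)\le2\sqrt K+o(1).
\]
Exact calibration and bounded regret are therefore compatible outside Assumption~\ref{as:learner}, although Corollary~\ref{cor:none} shows that they are incompatible within it.

\section{Conclusion}

Every symmetric learner must give up worst-case adaptivity at the $n^{-1/2}$ scale if the usual cross-validated standard error is to be correct. For testing the price is logarithmic in the required accuracy, and $p$-value screening pays no more than necessary. For confidence intervals the price is polynomial, and no learner improves on the rate obtained by discarding most of the training data. An analyst who wants full adaptivity must change either the calibration or the evaluation scheme.

The results have limits. First, we assume standardized Gaussian endpoints and a fixed number of folds. Second, our hypothesis concerns the standard error. For weights in $\cU$ it follows from normality of the Wald statistic. For simplex weights, we have not excluded a statistic that is normal despite an incorrect standard error. In neither case do we exclude a test that is tuned to be valid at one significance level only. Third, under uniform calibration our bounds on the detection radius match in $\eta$, but differ by a factor of $\sqrt{\log K}$ for independent endpoints.

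\appendix
\section{Proof of Lemma~\ref{lem:product}}\label{app:product}

Condition throughout on the common seed, and integrate out the private seed. Up to a constant factor, each of $f$ and $h$ has the form $E_\mu(\phi\mid\cS)$ or $\partial_kE_\mu(\phi\mid\cS)$, where $\phi$ is a bounded symmetric function of the training observations. Here $\partial_k$ is taken with $\cS$ fixed. All $O(\cdot)$ terms are uniform in $\mu$ and the learner.

Let $s_{ij}=n^{-1/2}\{\Sigma^{-1}(D_i-\psi)\}_j$ be the score of subject $i$ for $\mu_j$. Let $E_i$ integrate out subject $i$, and put $Q_i=I-E_i$.

\emph{Step 1: Each subject has small influence.} We claim that, for $i\in\cS$,
\begin{equation}\label{eq:influence}
E(Q_if)^2=O(1/n).
\end{equation}
Suppose first that $f=E(\phi\mid\cS)$. List the training observations with those in $\cS$ first, and let $d_t$ be the martingale differences of $\phi$. By symmetry, $E_1d_{t+1}$ has the same law as $d_t$. Hence $Ed_t^2$ is nondecreasing in $t$. Also by symmetry, $E(Q_if)^2=Ed_{|\cS|}^2$. There are $m$ later differences, and $\sum_tEd_t^2\le\|\phi\|_\infty^2$. This proves \eqref{eq:influence} in the first case.

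Now suppose that $f=\partial_kE(\phi\mid\cS)$. Choose $\mathcal J\subset\mathcal V_2$ of size $\lfloor m/2\rfloor$. By symmetry, $f=E(\phi'\mid\cS)$, where
\[
\phi'=\frac m{|\mathcal J|}\,E\Bigl(\phi\sum_{i\in\mathcal J}s_{ik}\Bigm|\text{training observations outside }\mathcal J\Bigr).
\]
The function $\phi'$ is $O(1)$ and symmetric in its arguments, at least $m/2$ of which lie outside $\cS$. The previous argument applies to it.

\emph{Step 2: Exchanging a shared subject with one in fold 2.} We claim that, for $i\in\cS$,
\begin{equation}\label{eq:swap}
m\,E_i(s_{ij}f)=E_i\partial_jf+O(n^{-1/2}).
\end{equation}
Let $o$ and $o'$ be distinct subjects in fold 2. If $f=E(\phi\mid\cS)$, then $\partial_jf=mE(\phi s_{oj}\mid\cS)$. Exchanging $i$ and $o$ gives \eqref{eq:swap} with no error.

If $f=\partial_kE(\phi\mid\cS)=mE(\phi s_{ok}\mid\cS)$, then
\[
\partial_jf=m(m-1)E(\phi s_{ok}s_{o'j}\mid\cS)+E\Bigl\{\phi\sum_{t\in\mathcal V_2}(s_{tj}s_{tk}-Es_{tj}s_{tk})\Bigm|\cS\Bigr\}.
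\]
The last term is $O(n^{-1/2})$ by the Cauchy--Schwarz inequality. Exchanging $i$ and $o'$ gives $(m-1)E_i(s_{ij}f)=E_i\partial_jf+O(n^{-1/2})$. Since $\partial_jf$ is bounded, \eqref{eq:swap} follows.

\emph{Step 3: Differentiating the expectation.} We have
\begin{equation}\label{eq:total}
\frac\partial{\partial\mu_j}E_\mu(fh)=E(h\,\partial_jf+f\,\partial_jh)+\sum_{i\in\cS}E(s_{ij}fh).
\end{equation}
Write $f=E_if+Q_if$ and $h=E_ih+Q_ih$. Since $E_is_{ij}=0$,
\[
E(s_{ij}fh)=E\{h\,E_i(s_{ij}f)\}+E\{f\,E_i(s_{ij}h)\}+E(s_{ij}\,Q_if\,Q_ih).
\]
By \eqref{eq:influence} and \eqref{eq:swap},
\[
m\,E\{h\,E_i(s_{ij}f)\}=E(h\,\partial_jf)-E(Q_ih\,\partial_jf)+O(n^{-1/2})=E(h\,\partial_jf)+O(n^{-1/2}),
\]
and likewise with $f$ and $h$ interchanged.

For the third term, split according to whether $|s_{ij}|$ exceeds a large constant multiple of $\epsilon_n$. The Gaussian tail contributes $O(n^{-2})$, and the rest is $O(\epsilon_n/n)$ by \eqref{eq:influence}. There are $(V-2)m$ subjects in $\cS$, so the sum in \eqref{eq:total} equals
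\[
(V-2)E(h\,\partial_jf+f\,\partial_jh)+O(\epsilon_n).
\]
Since $\dd_j=(V-1)\partial_j$, the lemma follows.\qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Austern, M., and Zhou, W. (2025). Asymptotics of cross-validation. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 61, 2804--2865.

Ball, J. M. (1977). Convexity conditions and existence theorems in nonlinear elasticity. \emph{Arch. Ration. Mech. Anal.} 63, 337--403.

Bayle, P., Bayle, A., Janson, L., and Mackey, L. (2020). Cross-validation confidence intervals for test error. \emph{NeurIPS} 33, 16339--16350.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.} 42, 855--903.

Fava, B. (2026). Cross-fitting under nonregularity: normality and inference via locality. arXiv:2610.02944.

Gill, R. D., and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.

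He, E., and Yan, Z. (2026). Non-normal limits and joint calibration of cross-fitted heterogeneity tests. arXiv:2611.15333.

Hirano, K., and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. \emph{Econometrica} 80, 1769--1790.

\emph{How wrong can the standard error of cross-validation be? Sharp bounds for fitting, choosing, and testing on the same labels} (2027). arXiv:2612.42377.

Hubbard, A. E., Kherad-Pajouh, S., and van der Laan, M. J. (2016). Statistical inference for data adaptive target parameters. \emph{Int. J. Biostat.} 12, 3--19.

Kim, I., and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. \emph{Bernoulli} 30, 683--711.

Lei, J. (2025). A modern theory of cross-validation through the lens of stability. arXiv:2505.23592.

Luedtke, A. R., and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Ann. Statist.} 44, 713--742.

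Nachum, I., Urbanke, R., and Weinberger, T. (2026). Minimax limits of $k$-fold cross-validation via majority. arXiv:2605.25859.

Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.

Tian, X., and Taylor, J. (2018). Selective inference with a randomized response. \emph{Ann. Statist.} 46, 679--710.

van der Laan, M. J., and Luedtke, A. R. (2015). Targeted learning of the mean outcome under an optimal dynamic treatment rule. \emph{J. Causal Inference} 3, 61--95.

Zhang, T., Lee, H., and Lei, J. (2024). Winners with confidence: discrete argmin inference with an application to model selection. arXiv:2408.02060.

Zhou, T., Gruber, S., Lee, H., Lee, W., Nie, L., and van der Laan, M. (2026). A CV-TMLE global test approach to improve power in rare disease clinical studies with multiple-component endpoints. arXiv:2605.02851.

\endgroup
\end{document}
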